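\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\struct}{\mathcal{S}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Ac}{\mathit{Ac}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\dual}[1]{[\![#1]\!]}
\newcommand{\Next}{\mathop{\odot}}
\newcommand{\Ev}{\mathop{\dot{\Diamond}}}
\newcommand{\Alw}{\mathop{\boxdot}}
\newcommand{\Hit}{\mathsf{H}}
\newcommand{\Miss}{\mathsf{M}}
\newcommand{\Freq}{\mathsf{F}}
\newcommand{\Nxt}{\mathsf{N}}
\newcommand{\Dall}{D_{\mathrm{all}}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\ptime}{\textsc{PTime}}
\newcommand{\exptime}{\textsc{ExpTime}}

\title{Robust Alternating-Time Temporal Logic\\ Beyond Five Truth Values}
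\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robust ATL Beyond Five Truth Values}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logic rATL of Murano, Neider, and Zimmermann grades the violation of a
coalition's goal with five truth values. Over finite concurrent game structures,
its model-checking problem is \ptime-complete and its satisfiability problem is
\exptime-complete. We extend both theorems to finer scales of truth values, which
record how many times and how frequently an invariant fails. Both bounds hold
for every finite scale, even if the scale is part of the input and is written in
binary. Model-checking stays \ptime-complete on the infinite scale of all counts
and all rational frequencies, whereas satisfiability becomes undecidable there.
Model-checking also stays \ptime-complete if we add a two-valued modality stating
that a coalition can keep a guarantee to at least the degree to which an
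assumption holds on the same outcome.
\end{abstract}

\section{Introduction}

Alternating-Time Temporal Logic (ATL)~\cite{AHK} describes what coalitions of
agents can achieve in a concurrent game structure. Its answers are Boolean, so a
coalition that narrowly misses its goal looks the same as one that fails
completely. Murano, Neider, and Zimmermann~\cite{MNZ} addressed this with robust
ATL (rATL), which builds on the semantics of Tabuada and Neider~\cite{TN}. In
rATL, an invariant holds always, almost always, infinitely often, at least once,
or never. Their main results are that rATL model-checking is \ptime-complete and
that rATL satisfiability is \exptime-complete, as for ATL.

Five values still identify behaviours that a designer would want to separate.

\emph{Scenario 1.} A power grid that is unstable in one step out of a million
receives the same value as a grid that is stable in one step out of a million.
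Similarly, a controller that permits one outage receives the same value as a
controller that permits a thousand.

\emph{Scenario 2.} Several providers promise availability rates and bounds on the
number of incidents, each against arbitrary behaviour of the others. Whether the
promises can be kept together is a satisfiability question, and its answer
depends on the numbers.

This raises the question of whether the low complexity of rATL depends on the
coarseness of its truth values.

\paragraph{Our Contribution}
We keep the syntax of rATL and make the \emph{scale} of its semantics a parameter.
A scale is a set of \emph{degrees}, such as ``at most $k$ failures'', ``frequency
at least $r$'', and ``at least $k$ successes''. The smallest scale gives exactly
the semantics of~\cite{MNZ}. The full scale contains all degrees. As
in~\cite{MNZ}, structures are finite and strategies are deterministic with perfect
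recall. We obtain the following results.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Scale & Model-checking & Satisfiability\\
\midrule
five truth values~\cite{MNZ} & \ptime-complete & \exptime-complete\\
finite, given in binary in the input & \ptime-complete & \exptime-complete\\
full & \ptime-complete & undecidable\\
\bottomrule
\end{tabular}
\end{center}

The second row contains Theorems~1 and~2 of~\cite{MNZ} as special cases. Most of
the work goes into the \exptime{} bound. The original proof translates rATL into
the alternating $\mu$-calculus, which cannot express frequencies
(Theorem~\ref{thm:expr}). We instead construct models as winning strategies in an
energy game that has exponentially many vertices but only polynomially many
dimensions. The finiteness of the scale cannot be dropped. In particular, for
scales without frequency degrees, satisfiability is decidable if and only if the
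scale is finite.

Finally, the smart-grid example of~\cite{MNZ} compares an assumption and a
guarantee on the same outcome. It is written in rATL$^*$, whose model-checking
problem is \textsc{2ExpTime}-complete. We show that whether such a comparison can
be enforced is decidable in polynomial time, even on the full scale, if assumption
and guarantee are invariants of two-valued state properties
(Theorem~\ref{thm:contract}).

Three of the longer proofs are given in the appendix.

\paragraph{Related work}
The five-valued semantics has been carried over to CTL~\cite{rCTL}, to logics with
timing bounds~\cite{NWZ}, and to probabilistic logics~\cite{Zim}. Anevlavis et
al.~\cite{APNT} point out that it does not count violations. Bloem et
al.~\cite{BGHJ} define robustness by relating the number of system errors to the
number of environment errors, and the modality of Section~\ref{sec:contract} is in
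that spirit.

Counting and frequency operators have been studied in two-valued logics, including
Counting CTL~\cite{LMP}, frequency LTL~\cite{BDL,FKK}, and logics with
accumulative values~\cite{BCHK}. Comparing counts is a known source of
undecidability there. For strategic logics, the closest work is that of
Najib~\cite{Naj}, who studies model-checking for ATL$^*$ and its fragments with
mean-payoff thresholds attached to the quantifiers. In our setting, formulas
contain no thresholds, and implication compares the unknown values of two
subformulas. We know of no earlier \exptime{} satisfiability procedure for an
alternating-time logic with long-run frequencies.

We use known algorithms for mean-payoff and energy games, most importantly that of
Colcombet et al.~\cite{CJLS}. The voting construction in Section~\ref{sec:sat} is
adapted from decision procedures for ATL~\cite{GvD,WLWW}, and the weight $\omega$
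comes from Br\'azdil, Jan\v{c}ar, and Ku\v{c}era~\cite{BJK}.

\section{Preliminaries}

Atomic propositions are drawn from a countable supply. A concurrent game structure
$\struct=(\St,\Ag,\Ac,\delta,\ell)$ has finite sets of states, agents, and actions.
The function $\ell$ labels states with sets of propositions, and $\delta$ maps a
state and an action vector $v\colon\Ag\to\Ac$ to a successor state. The table of
$\delta$ is given explicitly. Throughout, $n=|\St|$.

A path is an infinite sequence $\pi=\pi[0]\pi[1]\cdots$ of states, each a successor
of the previous one. A strategy of an agent is a map $\St^+\to\Ac$. If $F_A$
consists of one strategy for each agent in $A\subseteq\Ag$, then
$\mathit{out}(s,F_A)$ is the set of paths from $s$ that can arise when these agents
follow $F_A$.

A \emph{quantifier} $Q$ has the form $\can{A}$ or $\dual{A}$. Let $P$ be a set of
paths. We say that $\can{A}$ \emph{enforces} $P$ from $s$ if
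$\mathit{out}(s,F_A)\subseteq P$ for some $F_A$, and that $\dual{A}$ enforces $P$
from $s$ if $\mathit{out}(s,F_A)\cap P\neq\emptyset$ for all $F_A$. We write
$\overline Q$ for the other quantifier with the same coalition. By definition, $Q$
fails to enforce $P$ if and only if $\overline Q$ enforces the complement of $P$.

We abbreviate $\can{\emptyset}$ by $\forall$ and $\dual{\emptyset}$ by $\exists$.
These are the usual path quantifiers. Note that $\dual{\Ag}$ enforces the same sets
as $\forall$.

For $T\subseteq\St$, let $\overline T=\St\setminus T$ and
$I_T(\pi)=\{i\mid\pi[i]\in T\}$. The lower density of $I\subseteq\nats$ is
$\dens(I)=\liminf_{j\to\infty}|I\cap\{0,\dots,j-1\}|/j$.

\section{rATL over a Scale}

How well an invariant holds on a path depends on the set $I\subseteq\nats$ of
positions at which it is met. A \emph{degree} is one of the following families of
such sets, where $k$ is an integer and $r$ is rational:
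\begin{align*}
\Hit_k&=\{I\mid |I|\ge k\}\quad(k\ge1), &
\Hit_\infty&=\{I\mid I\text{ is infinite}\},\\
\Freq_{\ge r}&=\{I\mid\dens(I)\ge r\}\quad(0<r\le1), &
\Freq_{>r}&=\{I\mid\dens(I)>r\}\quad(0\le r<1),\\
\Miss_k&=\{I\mid|\nats\setminus I|\le k\}\quad(k\ge0), &
\Miss_\infty&=\{I\mid\nats\setminus I\text{ is finite}\}.
\end{align*}
The letters stand for hits, frequency, and misses. An index $k$ is always finite.
We call $\Hit_k$ and $\Miss_k$ \emph{counting degrees}, and $\Freq_{\ge r}$ and
$\Freq_{>r}$ \emph{frequency degrees}. Every degree is closed under supersets.
Writing $d\preceq e$ for $d\supseteq e$, the degrees form a chain:
\begin{multline*}
\Hit_1\prec\Hit_2\prec\dots\prec\Hit_\infty\prec\Freq_{>0}\prec\dots
\prec\Freq_{\ge r}\prec\Freq_{>r}\prec\dots\\
\dots\prec\Freq_{\ge1}\prec\Miss_\infty\prec\dots\prec\Miss_1\prec\Miss_0 .
\end{multline*}

A \emph{scale} is a set $D$ of degrees that includes
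$D_4=\{\Hit_1,\Hit_\infty,\Miss_\infty,\Miss_0\}$. The \emph{full scale} $\Dall$
consists of all degrees. A \emph{truth value} over $D$ is a $\preceq$-downward
closed subset of $D$. Truth values are linearly ordered by inclusion, from
$\emptyset$ (false) to $D$ (true).

The syntax is that of~\cite{MNZ}. State formulas $\phi$ and path formulas $\Phi$
are given by
\[
\phi::=p\mid\neg\phi\mid\phi\vee\phi\mid\phi\wedge\phi\mid\phi\to\phi\mid Q\Phi,
\qquad
\Phi::=\Next\phi\mid\Ev\phi\mid\Alw\phi .
\]
The evaluation function $V=V_D$ is defined as follows. We let $V(s,p)$ be $D$ if
$p\in\ell(s)$ and $\emptyset$ otherwise. Disjunction is union and conjunction is
intersection. Furthermore,
\begin{align*}
V(s,\neg\phi)&=\begin{cases}\emptyset&\text{if }V(s,\phi)=D,\\
 D&\text{otherwise,}\end{cases}\\
V(s,\phi\to\psi)&=\begin{cases}D&\text{if }V(s,\phi)\subseteq V(s,\psi),\\
 V(s,\psi)&\text{otherwise,}\end{cases}\\
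V(s,Q\Phi)&=\bigl\{d\in D\bigm| Q\text{ enforces }
 \{\pi\mid d\in V(\pi,\Phi)\}\text{ from }s\bigr\},\\
V(\pi,\Next\phi)&=V(\pi[1],\phi),\\
V(\pi,\Ev\phi)&=\textstyle\bigcup_{i\ge0}V(\pi[i],\phi),\\
V(\pi,\Alw\phi)&=\bigl\{d\in D\bigm|\{i\mid d\in V(\pi[i],\phi)\}\in d\bigr\}.
\end{align*}
All these sets are downward closed. For $\Alw$, the reason is that lowering $d$
enlarges both the set of positions and the family $d$.

Over $D_4$, write a truth value as four bits that indicate whether it contains
$\Miss_0$, $\Miss_\infty$, $\Hit_\infty$, and $\Hit_1$. The clauses above then
become those of~\cite{MNZ}.

\begin{example}
Over $\Dall$, the value of $\can{A}\Alw p$ contains $\Miss_3$ if $A$ can limit the
failures of $p$ to three. It contains $\Freq_{\ge0.99}$ if $A$ can guarantee $p$ at
$99\%$ of the positions in the long run. The formula
$\can{A}\Alw p\to\can{B}\Alw q$ is true if $B$ can guarantee for $q$ every degree
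that $A$ can guarantee for $p$.
\end{example}

\begin{remark}\label{rem:free}
If $\phi$ has no implications, then whether $d\in V_D(s,\phi)$ is the same for all
scales $D$ containing $d$. This follows by induction, since negation only tests for
$\Miss_0$. The lower bounds of~\cite{MNZ} are inherited from ATL by an embedding
that produces no implications \cite[Lemma~2]{MNZ}. Hence, over every scale,
model-checking is \ptime-hard and satisfiability is \exptime-hard.
\end{remark}

\subsection{Model-Checking}\label{sec:mc}

The model-checking problem asks whether $d\in V_D(s,\phi)$, given $\struct$, a
state $s$, a formula $\phi$, and a degree $d\in D$. A finite scale is given as a
list of degrees. All integers, numerators, and denominators are written in binary.

\begin{theorem}\label{thm:mc}
rATL model-checking is \ptime-complete, both over a finite scale that is part of
the input and over the full scale.
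\end{theorem}

We show that a structure with $n$ states distinguishes only $O(n^2)$ degrees.
First, we recall the games that capture the quantifiers.

For a coalition $A$, the turn-based game $\struct_A$ is played in rounds. At a
state $s$, Player~1 picks actions for $A$, Player~2 completes them to an action
vector $v$, and the next round starts at $\delta(s,v)$. The \emph{protagonist} of
$\can{A}$ is Player~1, and that of $\dual{A}$ is Player~2. The other player is the
\emph{opponent}. By \cite[Lemma~1]{MNZ} and Borel determinacy~\cite{Mar}, $Q$
enforces a Borel set $P$ from $s$ if and only if its protagonist has a winning
strategy for $P$ from $s$. All sets of paths used below are Borel.

Let $\pre(T)$ be the set of states from which the protagonist can force the next
state into $T$. For a positional strategy $\sigma$ of the protagonist, let
$\struct^\sigma$ be the graph on $\St$ with an edge from $s$ to $\delta(s,v)$ for
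every $v$ that agrees with $\sigma$ at $s$. Its infinite paths are the outcomes of
$\sigma$.

\begin{proposition}\label{prop:games}
The following holds for finite turn-based games.
\begin{enumerate}
\item B\"uchi and coB\"uchi games are solvable in polynomial time. Each player has
one positional strategy that wins from her entire winning region~\cite{GTW}.
\item In a mean-payoff game with integer weights, each vertex has a value. There
are positional strategies with which, from every vertex, the maximizer keeps the
$\liminf$ of the average weight at least at the value and the minimizer keeps the
$\limsup$ at most at the value~\cite{EM}. The values are computable in time
polynomial in the size of the graph and the largest absolute weight~\cite{ZP}.
\end{enumerate}
\end{proposition}

A \emph{condition} is a degree or the family $\Nxt=\{I\mid1\in I\}$. For a
condition $\kappa$, let $W_Q(\kappa,T)$ be the set of states from which $Q$
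enforces $\{\pi\mid I_T(\pi)\in\kappa\}$. The involution
$\kappa\mapsto\overline\kappa$ fixes $\Nxt$ and exchanges
\[
\Hit_{k+1}\leftrightarrow\Miss_k,\qquad
\Hit_\infty\leftrightarrow\Miss_\infty,\qquad
\Freq_{\ge r}\leftrightarrow\Freq_{>1-r}.
\]

\begin{lemma}\label{lem:regions}
Let $Q$ be a quantifier and let $T\subseteq\St$.
\begin{enumerate}
\item For $k\ge n$, $W_Q(\Hit_k,T)=W_Q(\Hit_n,T)$ and
$W_Q(\Miss_k,T)=W_Q(\Miss_n,T)$.
\item For each state $s$ there is a fraction $\nu(s)\in[0,1]$ with denominator at
most $n$ such that $s\in W_Q(\Freq_{\ge r},T)$ iff $\nu(s)\ge r$, and
$s\in W_Q(\Freq_{>r},T)$ iff $\nu(s)>r$.
\item $W_Q(\kappa,T)$ is computable in polynomial time from $\struct$, $Q$,
$\kappa$, and $T$.
\item $\St\setminus W_Q(\kappa,T)=W_{\overline Q}(\overline\kappa,\overline T)$ for
every condition $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_k=W_Q(\Hit_k,T)$ and $Z_k=W_Q(\Miss_k,T)$, with $Y_0=\St$ and
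$Z_{-1}=\emptyset$. Splitting a play at its first hit, or at its first miss, gives
\begin{align}
Y_k&=\mathrm{lfp}\,X.\ (T\cap\pre(Y_{k-1}))\cup(\overline T\cap\pre(X)),
\label{eq:Y}\\
Z_k&=\mathrm{gfp}\,X.\ (T\cap\pre(X))\cup(\overline T\cap\pre(Z_{k-1})).
\label{eq:Z}
\end{align}
The first sequence decreases and the second increases. Each arises by iterating a
fixed operator, so both are constant from index $n$ on. This proves Item~1.

Give both moves of a round weight $1$ if the round starts in $T$, and weight $0$
otherwise. Let $\nu(s)$ be the mean-payoff value, with the protagonist as
maximizer. The two optimal positional strategies produce a play that ends in a
simple cycle of $\struct$, and $\nu(s)$ is the proportion of $T$ on that cycle.
This proves Item~2.

Item~3 follows from Items~1 and~2, from \eqref{eq:Y} and \eqref{eq:Z}, and from
Proposition~\ref{prop:games}. Note that the weights are $0$ and $1$, whatever the
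threshold is.

If $\kappa$ is not a frequency degree, then $I\notin\kappa$ iff
$\nats\setminus I\in\overline\kappa$, which gives Item~4. For a frequency degree,
$\nats\setminus I\in\overline\kappa$ still implies $I\notin\kappa$, because
$\dens(I)+\dens(\nats\setminus I)\le1$. This gives the inclusion from right to
left. The other inclusion follows from Item~2, since the opponent can ensure
$\dens(I_{\overline T}(\pi))\ge1-\nu(s)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mc}]
Let $\Sat(\psi,d)=\{s\mid d\in V(s,\psi)\}$. Let $\kappa(\Phi,d)$ be $\Nxt$,
$\Hit_1$, or $d$ when $\Phi$ is $\Next\psi$, $\Ev\psi$, or $\Alw\psi$,
respectively. By definition,
\begin{equation}\label{eq:sat}
\Sat(Q\Phi,d)=W_Q\bigl(\kappa(\Phi,d),\Sat(\psi,d)\bigr).
\end{equation}
Over a finite scale, Lemma~\ref{lem:regions} therefore lets us compute the values
of all state subformulas bottom-up in polynomial time.

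For the full scale, let $D'$ consist of $D_4$, the counting degrees with index at
most $n$, and the degrees $\Freq_{\ge r}$ where $r$ has denominator at most $n$.
Define $\rho\colon\Dall\to D'$ as follows. It fixes $\Hit_\infty$ and
$\Miss_\infty$, replaces the index $k$ of a counting degree by $\min(k,n)$, and
maps a frequency degree $d$ to the least $e\in D'$ with $d\preceq e$. This map is
monotone and surjective. By Lemma~\ref{lem:regions}, we have
$W_Q(d,T)=W_Q(\rho(d),T)$ for all $Q$ and $T$. By induction on $\psi$,
\begin{equation}\label{eq:round}
V_{\Dall}(s,\psi)=\rho^{-1}\bigl(V_{D'}(s,\psi)\bigr).
\end{equation}
The Boolean cases hold because taking preimages under a surjection commutes with
union and intersection, and preserves and reflects inclusion. The quantifier case
follows from \eqref{eq:sat}. So it suffices to evaluate $\phi$ over $D'$, which has
$O(n^2)$ elements. Hardness holds by Remark~\ref{rem:free}.
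\qed
\end{proof}

\subsection{Satisfiability}\label{sec:sat}

The satisfiability problem asks, given $\phi$ and $d\in D$, whether
$d\in V_D(s,\phi)$ for some state $s$ of some concurrent game structure. The agents
of the structure must include those named in $\phi$.

\begin{theorem}\label{thm:sat}
rATL satisfiability over a finite scale that is part of the input is
\exptime-complete.
\end{theorem}

The proof has three steps. We express every condition by constraints on the edges
and cycles of a strategy graph, we fix one set of actions that suffices for all
models, and we enforce the cycle constraints by an energy game.

Consider a quantifier $Q$, a condition $\kappa$, and sets $U,T\subseteq\St$. A
\emph{certificate} for $(Q,\kappa,U,T)$ consists of a positional strategy $\sigma$
of the protagonist of $Q$ and a map $c\colon\St\to\{0,\dots,K\}$. The bound $K$ is
given in the table below, where $h(s)=1$ for $s\in T$ and $h(s)=0$ otherwise. A
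state with $c(s)>0$ has the weight shown in the table. A state with $c(s)=0$ has
the special weight $\omega$.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
$\kappa$ & $K$ & constraint on $s\to s'$ & weight of $s$\\
\midrule
$\Nxt$ & $1$ & $s'\in T$ & $\omega$\\
$\Hit_k$ & $k$ & $c(s')\ge c(s)-h(s)$ & $\omega$ if $s\in T$, else $-1$\\
$\Hit_\infty$ & $1$ & $c(s')=1$ & $\omega$ if $s\in T$, else $-1$\\
$\Freq_{\ge a/b}$, $\Freq_{>a/b}$ & $1$ & $c(s')=1$ & $b\cdot h(s)-a$\\
$\Miss_\infty$ & $1$ & $c(s')=1$ & $h(s)-1$\\
$\Miss_k$ & $k+1$ & $1\le c(s')\le c(s)-1+h(s)$ & $\omega$\\
\bottomrule
\end{tabular}
\end{center}

We call the conditions $\Freq_{>r}$ \emph{strict}. A certificate has to satisfy
three requirements.
\begin{description}
\item[(C1)] Every $s\in U$ has $c(s)>0$. If $\kappa=\Hit_k$, it has $c(s)=k$.
\item[(C2)] Every edge $s\to s'$ of $\struct^\sigma$ with $c(s)>0$ meets the
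constraint in the table.
\item[(C3)] Every cycle of $\struct^\sigma$ without a state of weight $\omega$ has
nonnegative total weight. If $\kappa$ is strict, its total weight is positive.
\end{description}

\begin{lemma}\label{lem:cert}
$U\subseteq W_Q(\kappa,T)$ if and only if $(Q,\kappa,U,T)$ has a certificate.
\end{lemma}

The proof is in Appendix~\ref{app:cert}.

An \emph{energy B\"uchi game} of dimension $m$ is played by Builder and Spoiler on
a finite turn-based graph with edge weights in $\mathbb Z^m$ and a set of marked
vertices. Builder wins from a vertex if she has an initial credit in $\nats^m$ and
a strategy with the following property. Every outcome visits marked vertices
infinitely often, and the credit plus the weights seen so far is always nonnegative
in every component. The next result is the B\"uchi case of known results on
multi-dimensional energy parity games.

\begin{proposition}\label{prop:energy}
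An energy B\"uchi game of dimension $m\ge2$ with $N$ vertices and weights of
absolute value at most $B\ge1$ is solvable in time $(NB)^{O(m^3\log m)}$
\cite[Corollary~5.5]{CJLS}. If Builder wins, then she has a finite-memory winning
strategy~\cite{CRR}.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:sat}]
Hardness holds by Remark~\ref{rem:free}. For the upper bound, let $D$, $\phi$, and
$d_0\in D$ be given. We may assume that $\phi$ contains a quantifier. Agents not
named in $\phi$ belong to none of its coalitions, so they can be merged into one
agent who picks the tuple of their actions. It thus suffices to try two sets of
agents: those of $\phi$, with and without one more. Fix one such set $\Ag$.

\smallskip\noindent\emph{Step 1: Types.}
A \emph{valuation} $u$ maps the state subformulas of $\phi$ to truth values. It
must map propositions to $\emptyset$ or $D$ and obey the clauses for the Boolean
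connectives. For each subformula $Q\Phi$, where $\psi$ is the argument of $\Phi$,
and for each $d\in D$, let $U=\{u\mid d\in u(Q\Phi)\}$, $T=\{u\mid d\in u(\psi)\}$,
and $\kappa=\kappa(\Phi,d)$. We introduce the two \emph{claims}
\[
(Q,\kappa,U,T)\qquad\text{and}\qquad
(\overline Q,\overline\kappa,\overline U,\overline T),
\]
where complements are taken among valuations. In all claims we replace
$\dual{\Ag}$ by $\forall$. Let $m\le2|D||\phi|$ be the number of claims, and
identify the claims with the elements of $\mathbb Z_m$.

Suppose that each state $s$ of a structure carries a valuation $u_s$ that agrees
with $\ell(s)$. Then $U$ and $T$ can be read as sets of states, and we say that a
claim $(Q,\kappa,U,T)$ holds if $U\subseteq W_Q(\kappa,T)$. By
Lemma~\ref{lem:regions}(4), both claims of a pair hold iff $U=W_Q(\kappa,T)$. By
\eqref{eq:sat} and induction on subformulas, all claims hold iff $u_s=V(s,\cdot)$
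for all $s$.

A \emph{type} $\tau$ consists of a valuation and, for each claim $o$, a number
$c_o$ in the range given by the table that respects (C1). It is \emph{initial} if
its valuation $u$ has $d_0\in u(\phi)$. The weight of a state for claim $o$ depends
only on its type, and we denote it by $w_o(\tau)$. Likewise, (C2) is a relation
$R_o$ between the types at the two ends of an edge.

Call a structure \emph{certified} if its states carry types that agree with $\ell$,
at least one of them initial, and for every claim $o$ there is a positional
strategy $\sigma_o$ satisfying (C2) and (C3). By Lemma~\ref{lem:cert}, the input is
satisfiable with agents $\Ag$ iff a certified structure exists.

\smallskip\noindent\emph{Step 2: Actions.}
Let $\Ac_0=\mathbb Z_m\times\mathbb Z_m$. We read an action as a vote for a claim
together with a number. A vector $v\colon\Ag\to\Ac_0$ \emph{serves} a claim $o$ in
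the following cases.
\begin{itemize}
\item The quantifier of $o$ is $\can{A}$, and all agents in $A$ vote for $o$.
\item The quantifier of $o$ is $\dual{A}$, all agents outside $A$ vote for $o$, and
the numbers of all agents sum to $o$ modulo $m$.
\end{itemize}
This notion has two properties.
\begin{description}
\item[(A1)] In a round with actions from $\Ac_0$, the protagonist of $o$ can ensure
that the resulting vector serves $o$.
\item[(A2)] Let $s$ be a state of a certified structure, with any set of actions,
and let $v\colon\Ag\to\Ac_0$. Some action vector $v'$ of that structure agrees at
$s$ with $\sigma_o$ for all $o$ served by $v$.
\end{description}
Property (A1) is clear for $\can{A}$. For $\dual{A}$, the protagonist moves second
and controls at least one agent, so she can adjust the sum.

For (A2), note that the served claims with quantifiers $\can{A}$ have pairwise
disjoint coalitions, since every agent casts one vote. The actions prescribed by
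their strategies can thus be combined. At most one served claim $o$ has a
quantifier $\dual{A'}$, since the sum determines it. If there is none, we complete
the vector arbitrarily. Otherwise, all agents outside $A'$ vote for $o$, so the
disjoint coalitions lie within $A'$. We then extend the combined actions to $A'$
and let $\sigma_o$ complete the vector.

\smallskip\noindent\emph{Step 3: The game.}
We define an energy B\"uchi game with one component for each claim. A round starts
at a type $\tau$ and proceeds as follows.
\begin{enumerate}
\item Spoiler picks $v\colon\Ag\to\Ac_0$ and moves to the vertex $(\tau,v)$. A
claim $o$ is \emph{charged} in this round if $v$ serves $o$ and
$w_o(\tau)\ne\omega$. The move adds $w_o(\tau)$ to every charged component $o$.
\item Builder may take a self-loop at $(\tau,v)$ any number of times. The loop adds
$1$ to every component that is not charged.
\item Builder picks a type $\tau'$ such that $\tau\mathrel{R_o}\tau'$ for all $o$
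served by $v$. She moves to $\tau'$ either directly or through a marked copy of
$\tau'$. Entering the marked copy subtracts $1$ from the component of every claim
with a strict condition.
\end{enumerate}
All other weights are $0$, and no other vertices are marked. In particular, Builder
loses if she stays in a self-loop forever. We show that she wins from some initial
type iff a certified structure exists.

Suppose that she wins, and fix a finite-memory winning strategy. Define a structure
with actions $\Ac_0$ whose states are the pairs of a type and a memory state that
can occur at the start of a round. Its transition function plays one round, and its
labels are read off the types. Let $\sigma_o$ be the positional strategy given by
(A1). Every edge of $\struct^{\sigma_o}$ comes from a vector that serves $o$, so
(C2) holds.

For (C3), take a cycle of $\struct^{\sigma_o}$ on which $w_o$ is never $\omega$,
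and let $x$ be its total weight. Spoiler can reach this cycle and repeat it forever
with vectors that serve $o$. Then $o$ is charged in every round, so the self-loops
add nothing to its component. As Builder wins, one traversal visits $j\ge1$ marked
vertices and does not decrease component $o$. Hence $x\ge0$, and $x\ge j>0$ if the
condition of $o$ is strict. So the structure is certified.

Conversely, take a certified structure with $n$ states. Let $B\ge1$ bound the
absolute values of the finite weights $w_o(\tau)$, and let $C=nB+2$. Builder keeps
track of a state $s$ that has the current type, starting with a state of initial
type. She answers $v$ by taking $v'$ from (A2) and moving to the type of
$\delta(s,v')$. This is legal by (C2). She takes the self-loop $C+1$ times in each
round, and she uses the marked copy in every $n$-th round.

It remains to show that credit $C$ suffices in each component $o$. A block of $L$
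consecutive rounds in which $o$ is charged follows a walk of $L$ edges in
$\struct^{\sigma_o}$. This walk decomposes into a path of fewer than $n$ edges and
at least $L/n-1$ simple cycles, none of which contains a state of weight $\omega$.
By (C3), its weight is at least $-nB$. In the strict case, it is at least
$-nB+L/n-1$, while the block contains at most $L/n+1$ marked vertices. In either
case, the block lowers component $o$ by at most $C$. A round in which $o$ is not
charged raises the component by at least $C$. Thus every maximal block starts at a
level of at least $C$, and the level is nonnegative after every round. Within a
round, it never falls below the smaller of its values at the two ends. So Builder
wins.

Finally, the numbers of types and of vectors, as well as the weights, are at most
exponential in the length of the input, and $m$ is polynomial in it. By
Proposition~\ref{prop:energy}, the game is solvable in exponential time.
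\qed
\end{proof}

By Remark~\ref{rem:free}, a formula without implications can be tested for the
degree $d$ over the finite scale $D_4\cup\{d\}$.

\begin{corollary}
Over the full scale, satisfiability of rATL formulas without implications is
\exptime-complete.
\end{corollary}

With implications, Theorem~\ref{thm:sat} does not extend to the full scale.

\begin{theorem}\label{thm:undec}
Let $D$ be a scale that contains infinitely many counting degrees, or that contains
$\Freq_{\ge r}$ for every rational $r\in(0,1]$. Then rATL satisfiability over $D$
is undecidable, already for the degree $\Miss_0$.
\end{theorem}

The proof, in Appendix~\ref{app:undec}, stores the counters of a two-counter
machine in truth values and uses implications to test them for equality.

\subsection{Expressiveness}

A single frequency degree can already take rATL beyond the logics used
in~\cite{MNZ}.

\begin{theorem}\label{thm:expr}
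Let $d\in D$ be a frequency degree with threshold $0<r<1$. The property
$d\in V_D(s,\forall\Alw p)$ is not definable in ATL$^*$, in five-valued rATL$^*$
with any threshold, or in the alternating $\mu$-calculus.
\end{theorem}

\begin{proof}
In a structure with a single action, each state has a unique path, and each formula
of these logics defines an $\omega$-regular property of its labels. Take a
deterministic parity automaton for such a property. The effect of a finite word
records, for each state of the automaton, the state reached and the priorities
seen. The effects form a finite monoid. So there are $i,q\ge1$ such that the words
$\{p\}^{i+jq}$ have the same effect for all $j\ge0$. For each $k\ge1$, the
automaton thus accepts $(\{p\}^{i+jq}\emptyset^k)^\omega$ either for all $j$ or for
none. If $k$ is large, the density of $p$ is below $r$ for $j=0$ and above $r$ for
large $j$.
\qed
\end{proof}

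\section{Contracts}\label{sec:contract}

An implication in rATL compares two state formulas, whose values may be witnessed
by different paths. To compare an assumption and a guarantee on one path, we add
state formulas $Q(\phi\leadsto\psi)$, called \emph{contracts}. In this section, the
scale is $\Dall$.

Let $E=\Sat(\phi,\Miss_0)$ and $G=\Sat(\psi,\Miss_0)$ be the sets of states where
$\phi$ and $\psi$ are true. A path $\pi$ \emph{honours} the contract if every
degree that contains $I_E=I_E(\pi)$ also contains $I_G=I_G(\pi)$. With
cardinalities in $\nats\cup\{\infty\}$, this means
\[
\text{(i) }|I_G|\ge|I_E|,\qquad
\text{(ii) }|\nats\setminus I_G|\le|\nats\setminus I_E|,\qquad
\text{(iii) }\dens(I_G)\ge\dens(I_E).
\]
The contract is true at $s$ if $Q$ enforces from $s$ that it is honoured, and it is
false otherwise. For two-valued $\phi$ and $\psi$, it thus says that the rATL$^*$
formula $Q(\Alw\phi\to\Alw\psi)$, read over $\Dall$, has the largest truth value.

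\begin{theorem}\label{thm:contract}
Model-checking rATL with contracts over the full scale is \ptime-complete.
\end{theorem}

We describe the contract by a single unbounded counter, and then bound that
counter. Let $w(s)$ be $1$ on $G\setminus E$, $-1$ on $E\setminus G$, and $0$
elsewhere. The \emph{level} of $\pi$ at time $i$ with offset $x\in\mathbb Z$ is
$x+\sum_{j<i}w(\pi[j])$. If $\alpha_i$ is the average of the first $i$ weights,
then
\begin{equation}\label{eq:sandwich}
\liminf\nolimits_i\alpha_i\ \le\ \dens(I_G)-\dens(I_E)\ \le\
\limsup\nolimits_i\alpha_i .
\end{equation}
In particular, (iii) holds whenever the level is bounded from below.

Call a path \emph{lively} if it visits both $G$ and $\overline E$ infinitely often.
A path with infinitely many positions of weight $1$ is lively. Let $P_x$ be the set
of paths that satisfy (iii) and, in addition, are lively or have a nonnegative
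level with offset $x$ infinitely often.

The paths that honour the contract are exactly those in $P_0$. Indeed, a lively
path satisfies (i) and (ii). On any other path, the level with offset $0$ is
eventually nonincreasing and tends to $|I_G\setminus I_E|-|I_E\setminus I_G|$, which
may be $-\infty$. If this limit is nonnegative, then (i) and (ii) hold. If it is
negative, then (i) fails when $I_G$ is finite, and (ii) fails when
$\nats\setminus I_E$ is finite.

Clearly $P_x\subseteq P_{x+1}$. Also, $\pi\in P_x$ iff
$\pi[1]\pi[2]\cdots\in P_{x+w(\pi[0])}$. Call $(s,x)$ \emph{good} if $Q$ enforces
$P_x$ from $s$. Along any outcome of a strategy that witnesses this, the pair of
the current state and the current level stays good.

\begin{lemma}\label{lem:levels}
There is a set $Z\subseteq\St$, computable in polynomial time, such that the
following holds for all $s\in\St$ and $x\in\mathbb Z$.
\begin{enumerate}
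\item If $s\in Z$, then $(s,x)$ is good.
\item If $s\notin Z$ and $(s,x)$ is good, then $x\ge-2n$.
\item If $(s,x)$ is good, then $(s,n)$ is good.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:levels}.

\begin{proof}[of Theorem~\ref{thm:contract}]
Extend the game of $Q$ by a counter $y$ that starts at $0$. A round from $s$
updates it to $\min(n,y+w(s))$. At the start of a round, the protagonist wins at
once if the state is in $Z$. Otherwise, she loses at once if $y<-2n$. She wins an
infinite play if it is lively or if $y\ge0$ infinitely often. With one more bit,
which waits alternately for $G$ and for $\overline E$, this is a B\"uchi game of
polynomial size. We show that she wins it from $s$ iff $(s,0)$ is good.

Suppose that she wins. She follows her winning strategy and, if $Z$ is reached,
continues according to Lemma~\ref{lem:levels}(1). On outcomes that avoid $Z$, the
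level is always at least $y$, and $y\ge-2n$. These outcomes satisfy (iii), and so
they are in $P_0$.

Conversely, let $(s,0)$ be good, and let her follow a witnessing strategy. Whenever
the counter is truncated from $n+1$ to $n$ at a state $s'$, she switches to a
strategy for $(s',n)$, which exists by Lemma~\ref{lem:levels}(3). The pair of state
and counter then stays good, so by Lemma~\ref{lem:levels}(2) she never loses at
once. A play with infinitely many truncations has infinitely many positions of
weight $1$, and so it is lively. Any other infinite play has a suffix in some $P_y$
on which the counter equals the level with offset $y$. She wins in both cases.

By Proposition~\ref{prop:games}, contracts can thus be evaluated in polynomial
time. They are two-valued and depend only on where their arguments are true. Hence
we can treat them as fresh propositions, innermost first, in the algorithm of
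Theorem~\ref{thm:mc}. Hardness is inherited from that theorem.
\qed
\end{proof}

\section{A Practical Example}

We return to the smart grid of~\cite{MNZ}. Let $A$ be the coalition of utility
companies, let $\mathit{ok}$ state that all consumers respect their limits, and let
$\mathit{stable}$ state that the grid is stable.

Over five truth values, the requirement
$\can{A}(\Alw\mathit{ok}\to\Alw\mathit{stable})$ lets a single overload excuse any
finite number of outages. If an overload occurs in one step out of a thousand, the
grid only has to be stable infinitely often. The contract
\[
\can{A}(\mathit{ok}\leadsto\mathit{stable})
\]
asks for a single strategy under which, for every $k$, $k$ overloads come with at
most $k$ unstable steps. Under the same strategy, consumers who comply $99.9\%$ of
the time get a grid that is stable at least $99.9\%$ of the time. By
Theorem~\ref{thm:contract}, the existence of such a strategy is decidable in
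polynomial time.

Before a model of the grid exists, the designer can list the relevant service
levels in a scale such as $D_4\cup\{\Freq_{\ge0.99},\Freq_{\ge0.999},\Miss_{10}\}$.
Theorem~\ref{thm:sat} then tests rATL requirements, without contracts, for
consistency in exponential time.

\section{Discussion and Future Work}

The complexity bounds for rATL do not depend on having five truth values.
Model-checking is polynomial even with all counts and rational frequencies, and
satisfiability is exponential for any finite selection of them.

We leave three questions open. Theorem~\ref{thm:undec} does not cover every
infinite set of frequency degrees. Contracts are two-valued, and we do not compute
the exact value of $Q(\Alw\phi\to\Alw\psi)$ when it is not the largest one.
Finally, we have not treated all of rATL$^*$ over finer scales, where Boolean
combinations of several frequency conditions occur under one quantifier.

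\appendix

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

\paragraph{From a certificate to a winning strategy}
Let $(\sigma,c)$ be a certificate, and let $\pi$ be a path of $\struct^\sigma$ that
starts in $U$. We show $I_T(\pi)\in\kappa$.
\begin{itemize}
\item For $\Nxt$, this is the constraint on the first edge.
\item For $\Hit_k$, suppose that there are fewer than $k$ hits. The value of $c$
starts at $k$ and drops only at hits, by at most one each time. So it stays
positive. After the last hit, $\pi$ closes a cycle whose states all have weight
$-1$. This contradicts (C3).
\item For $\Hit_\infty$, $c$ equals $1$ along $\pi$, and finitely many hits lead to
the same contradiction.
\item For a frequency degree with threshold $a/b$, $c$ equals $1$ along $\pi$. The
first $L$ edges decompose into a path of fewer than $n$ edges and at least $L/n-1$
simple cycles. By (C3), the first $L$ states have total weight at least $-nb$,
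which gives $\dens(I_T(\pi))\ge a/b$. In the strict case, the total is at least
$-nb+L/n-1$, which gives $\dens(I_T(\pi))\ge a/b+1/(nb)$.
\item For $\Miss_\infty$, $c$ equals $1$ along $\pi$. A state outside $T$ that
occurs twice would lie on a cycle of negative weight. So there are finitely many
misses.
\item For $\Miss_k$, the value of $c$ stays in $\{1,\dots,k+1\}$, never increases,
and drops after every miss. So there are at most $k$ misses.
\end{itemize}

\paragraph{From a winning strategy to a certificate}
Let $U\subseteq W=W_Q(\kappa,T)$. In each of the following cases, (C1) is immediate
from the definition of $c$. Where $c$ is $0$, $\sigma$ may be arbitrary.
\begin{itemize}
\item For $\Nxt$, let $c$ be the indicator function of $W=\pre(T)$, and let
$\sigma$ force the next state into $T$.
\item For $\Hit_\infty$, $\Miss_\infty$, and the frequency degrees, let $c$ be the
indicator function of $W$. By Proposition~\ref{prop:games}, some positional
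$\sigma$ wins from all of $W$. The objective does not depend on finite prefixes, so
no edge of $\struct^\sigma$ leaves $W$. This is (C2). A cycle violating (C3) would
lie in $W$, and repeating it forever would give a losing outcome of $\sigma$.
\item For $\Hit_k$, let $c(s)$ be the largest $j\le k$ with $s\in Y_j$. Let
$c(s)=j>0$. If $s\in T$, then $\sigma$ forces the next state into $Y_{j-1}$.
Otherwise, it forces the next state into an earlier stage of the least fixed point
\eqref{eq:Y} for $Y_j$. This gives (C2). A cycle without weight $\omega$ avoids $T$
and has $c>0$ throughout. On it, $c$ is nondecreasing and hence constant. The stage
then decreases at every step, which is impossible. So there is no such cycle.
\item For $\Miss_k$, let $c(s)=j+1$ for the least $j\le k$ with $s\in Z_j$, and let
$c(s)=0$ if there is no such $j$. By \eqref{eq:Z}, $\sigma$ can force the next
state into $Z_j$ if $s\in T$, and into $Z_{j-1}$ otherwise. This gives (C2).
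\end{itemize}
For $\Nxt$ and $\Miss_k$ all weights are $\omega$, so (C3) holds trivially.
\qed

\section{Proof of Theorem~\ref{thm:undec}}\label{app:undec}

A formula is \emph{two-valued} if it takes only the values $\emptyset$ and $D$. The
formula
\[
\psi\approx\chi\ :=\ \neg\neg\bigl((\psi\to\chi)\wedge(\chi\to\psi)\bigr)
\]
is two-valued, and it is true iff $\psi$ and $\chi$ have the same value. For a
two-valued formula $\beta$, let
\[
[\beta:\psi=\chi]\ :=\
\bigl(\exists\Next(\beta\wedge\psi)\approx\chi\bigr)\wedge
\bigl(\forall\Next(\neg\beta\vee\psi)\approx\chi\bigr).
\]
This formula is true at $s$ iff $\beta$ is true at some successor of $s$, and
$V(s',\psi)=V(s,\chi)$ for all such successors $s'$. A \emph{lasso} is a structure
with a single action and a distinguished first state. We describe it by its
sequence of labels.

\paragraph{Step 1: A successor function}
We construct formulas $\lo$ and $\hi$, a two-valued formula $\gamma$, and an
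injective partial function $f$ on truth values such that $t\subsetneq f(t)$
whenever $f(t)$ is defined. They have the following properties.
\begin{description}
\item[(S1)] If $\gamma$ is true at $s$, then $V(s,\hi)=f(V(s,\lo))$.
\item[(S2)] For every $N$ there is a truth value $z$ such that each of
$z,f(z),\dots,f^N(z)$ is defined and is the value of $\lo$ at the first state of
some lasso, with $\gamma$ true at that state.
\end{description}

Suppose first that $D$ contains infinitely many counting degrees. Let $f(t)$ be the
truth value that extends $t$ by exactly one degree, if it exists. Since truth
values are linearly ordered, $f$ is well defined and injective. Let
\[
\lo=\forall\Alw p\wedge\forall\Next\forall\Alw p,\qquad
\hi=\forall\Alw p\vee\forall\Next\forall\Alw p,\qquad
\gamma=\neg(\lo\approx\hi).
\]
The values of $\forall\Alw p$ and $\forall\Next\forall\Alw p$ at $s$ differ in at
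most one degree. To see this, note that deleting the first position of a path
affects only counting degrees. If $p\in\ell(s)$, the deletion removes one hit from
every path. The values can then differ only in $\Hit_k$, where $k$ is the least
number of hits on a path from $s$. If $p\notin\ell(s)$, it removes one miss. The
values can then differ only in $\Miss_k$, where $k+1$ is the largest number of
misses. This proves (S1).

On the lasso $\{p\}^k\emptyset^\omega$, the values of $\lo$ and $\hi$ are
$\{d\in D\mid d\prec\Hit_k\}$ and $\{d\in D\mid d\preceq\Hit_k\}$. On
$\emptyset^{k+1}\{p\}^\omega$, the same holds with $\Miss_k$ in place of $\Hit_k$.
For every $N$, there are $N+1$ counting degrees that are consecutive in $D$. Their
lassos prove (S2).

Suppose now that $D$ contains all degrees $\Freq_{\ge r}$. For rational $0<r<1$,
all sets of lower density $r$ belong to the same degrees. Let $t_r$ be the set of
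these degrees in $D$. The map $r\mapsto t_r$ is strictly increasing. Define
$f(t_r)=t_{2r}$ for $0<r\le1/4$. Let $\hi=\forall\Alw p$ and
$\lo=\forall\Alw(p\wedge q)$, and let
\[
\gamma=\neg\neg\forall\Alw\Bigl(\forall\Ev p\wedge(\neg p\vee\forall\Next\neg p)
\wedge\bigl[p\vee\neg p:\ q=(q\wedge\neg p)\vee(\neg q\wedge p)\bigr]\Bigr).
\]
Let $\gamma$ be true at $s$. On every path from $s$, the proposition $p$ holds at
least once in any $n$ consecutive positions, and never twice in a row. Moreover,
$q$ changes exactly after the positions where $p$ holds. So $p$ has lower density
in $[1/n,1/2]$, and the lower density of $p\wedge q$ is half of that. By
Lemma~\ref{lem:regions}(2) for $Q=\forall$, the lower density of $p$ attains a
rational minimum $r$ over the paths from $s$. Hence $V(s,\hi)=t_r$ and
$V(s,\lo)=t_{r/2}$, which proves (S1).

For $j\ge2$, take a cycle of length $2^j$ on which $p$ holds at every $2^{j-1}$-th
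position and $q$ changes as required. It makes $\gamma$ true and gives $\lo$ the
value $t_{2^{-j}}$. This proves (S2), with $z=t_{2^{-N-2}}$.

\paragraph{Step 2: The reduction}
It is undecidable whether a deterministic two-counter machine halts when started
with both counters zero~\cite{Min}. Given such a machine, we use fresh propositions
$g$ and $e_0,\dots,e_3$, and a fresh proposition $a_l$ for each location $l$. Let
\begin{align*}
x_j&=\exists\Next(e_j\wedge\lo)\qquad(0\le j\le3),\\
\mathit{step}(\chi,\chi')&=[g\wedge\gamma:\lo=\chi]\wedge[g\wedge\gamma:\hi=\chi'],\\
\mathit{go}(l)&=\textstyle\bigwedge_{j=0}^{2}\,[a_l:x_j=x_j].
\end{align*}
Here $x_0$ represents zero, $x_1$ and $x_2$ represent the counters, and $x_3$ holds
an updated counter value. If $\mathit{step}(\chi,\chi')$ is true at $s$, then
$V(s,\chi')=f(V(s,\chi))$ by (S1). For $i\in\{1,2\}$, obtain $\mathit{go}_i(l)$
from $\mathit{go}(l)$ by replacing the conjunct for $j=i$ with $[a_l:x_i=x_3]$.

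If location $l$ increments counter $i$ and continues at $l'$, let
\[
\theta_l=\mathit{step}(x_i,x_3)\wedge\mathit{go}_i(l').
\]
If $l$ continues at $l'$ when counter $i$ is zero, and otherwise decrements it and
continues at $l''$, let
\[
\theta_l=\bigl((x_i\approx x_0)\wedge\mathit{go}(l')\bigr)\vee
\bigl(\neg(x_i\approx x_0)\wedge\mathit{step}(x_3,x_i)\wedge\mathit{go}_i(l'')\bigr).
\]
Let $l_0$ be the initial location, and let $l$ range over the non-halting locations
in
\[
\phi=a_{l_0}\wedge(x_1\approx x_0)\wedge(x_2\approx x_0)\wedge
\forall\Alw\bigwedge\nolimits_l(\neg a_l\vee\theta_l)\wedge
\forall\Ev\bigwedge\nolimits_l\neg a_l .
\]

\paragraph{Step 3: Correctness}
Let $\phi$ be true at $s_0$, and let $z=V(s_0,x_0)$. A state \emph{represents} the
configuration $(l,k_1,k_2)$ if it carries $a_l$ and gives $x_0$, $x_1$, and $x_2$
the values $z$, $f^{k_1}(z)$, and $f^{k_2}(z)$. Then $s_0$ represents the initial
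configuration.

Suppose that a reachable state represents a non-halting configuration. Then
$\theta_l$ is true there. The zero test is correct because $t\subsetneq f(t)$, the
increment is correct by (S1), and the decrement is correct because $f$ is also
injective. So some successor represents the next configuration. An infinite run
would therefore yield a path that violates the last conjunct of $\phi$. Hence the
machine halts.

Conversely, suppose that the machine halts with all counter values at most $N$, and
take $z$ from (S2). For each configuration $(l,k_1,k_2)$ of the run, create a state
labelled $a_l$, with an edge to the state of the next configuration if there is
one. Give it further edges to the first states of fresh copies of the lassos for
$z$, $f^{k_1}(z)$, and $f^{k_2}(z)$, and add the labels $e_0$, $e_1$, and $e_2$ to
these first states. If the instruction changes a counter from $k$ to $k'$, attach
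in the same way the lasso for $f^{k'}(z)$ with label $e_3$, and the lasso for
$f^{\min(k,k')}(z)$ with label $g$. The added labels do not affect $\lo$, $\hi$, or
$\gamma$. Let a single agent choose among the edges. Then $\theta_l$ is true at
every state labelled with a non-halting $a_l$, and every path eventually enters a
lasso. So $\phi$ is true at the state of the initial configuration.
\qed

\section{Proof of Lemma~\ref{lem:levels}}\label{app:levels}

In a mean-payoff B\"uchi game, the protagonist has to satisfy a B\"uchi condition
and keep the $\liminf$ of the average weight nonnegative. Her winning region is
computable in time polynomial in the size of the graph and the largest absolute
weight~\cite{CHS}. From every other vertex, the opponent has a positional winning
strategy \cite[Theorem~3]{BMOU}.

Let $Z$ be the set of states from which $Q$ enforces that the path is lively and
$\liminf_i\alpha_i\ge0$. After adding a bit that waits alternately for $G$ and for
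$\overline E$, this is a mean-payoff B\"uchi game with weights in $\{-1,0,1\}$. So
$Z$ is computable in polynomial time. Item~1 follows from \eqref{eq:sandwich}.

For Item~2, let $s\notin Z$ and $x<-2n$. Fix a positional winning strategy of the
opponent in the game with the extra bit. Its outcomes from $s$ are the paths of a
graph with at most $2n$ vertices, each a state with a bit, and we keep only the
reachable ones. This graph has no cycle of positive weight, since repeating such a
cycle would give a lively outcome with positive average. So the level with offset
$x$ is always negative, and an outcome in $P_x$ has to be lively.

A lively outcome eventually stays in a strongly connected component that meets both
$G$ and $\overline E$. Suppose that this component has a cycle of weight $0$. For
$i=1,2,\dots$, traverse this cycle $i$ times and then take a fixed closed walk
through $G$ and $\overline E$. The result is a lively outcome whose averages tend
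to $0$, contrary to the choice of the strategy. So all cycles of the component are
negative. Every lively outcome therefore has $\limsup_i\alpha_i\le-1/(2n)$, and it
violates (iii) by \eqref{eq:sandwich}. Thus no outcome is in $P_x$, and $(s,x)$ is
not good.

For Item~3, let $b(s')$ be the least $x\in\nats$ for which $(s',x)$ is good, or
$\infty$ if there is none. Suppose that $n<b(s)<\infty$. There are only $n-1$ other
states, so some $j\in\{1,\dots,n\}$ is not a value of $b$.

Let the protagonist follow a strategy for $(s,b(s))$, and let $x_i$ be the level at
time $i$ with offset $b(s)$. As soon as $(\pi[i],x_i-1)$ is good, she switches to a
strategy for that pair, and the outcome is in $P_{b(s)-1}$. If this never happens,
then $(\pi[i],x_i)$ is good and $(\pi[i],x_i-1)$ is not, for all $i$. In that case
$x_i=j$ would give $b(\pi[i])=j$, so $x_i\ne j$. As $x_0>j$ and levels change by at
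most one, we have $x_i>j$ for all $i$. The level with offset $b(s)-1$ is then always
nonnegative, and the outcome is again in $P_{b(s)-1}$.

This contradicts the minimality of $b(s)$. Hence $b(s)\le n$ whenever $b(s)$ is
finite, and Item~3 follows because the sets $P_x$ increase with $x$.
\qed

\end{document}
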